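\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\widehat{\Delta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}

\title[The test of equal error rates without non-degeneracy]{Without non-degeneracy, the $U$-statistic test of equal error rates can have asymptotic level close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two learning algorithms can be compared by studentizing the difference of their leave-$p$-out errors with its unbiased variance estimator. For a fixed learning set size $g$, this test is known to be asymptotically exact if the kernel is non-degenerate. We show how badly it can fail otherwise. Take any binary classification problem with an atomless predictor distribution, any $\beta<1/3$ and any sufficiently large $g$. We construct two deterministic symmetric algorithms with equal error rates for which, in the limit of large samples, the variance estimate is positive and the test rejects with probability at least $1-g^{-\beta}$. The algorithms are tailored to the distribution but do not depend on the sample size. More generally, as $g$ and the algorithms vary, the null limit laws of the rescaled pair of estimators are weakly dense among all laws on the plane. The proof constructs multiple Wiener--It\^o integrals of a single high order that are close to one in probability. It also shows that the limit laws of degenerate $U$-statistics, taken over all orders, are weakly dense among all laws on the line.
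\end{abstract}
\maketitle

\section{Introduction}

A learning algorithm turns a set of labelled observations into a rule for predicting the labels of new ones. Anyone who has two such algorithms at hand, say for predicting a diagnosis from molecular measurements, would like to know whether one of them makes fewer mistakes. We consider the unconditional form of this question, in which the error is averaged over learning sets of a given size $g$ as well as over the new observation. The difference $\Delta$ of the two error rates has to be estimated from a single sample of size $n$. This is usually done by resampling, and the reuse of observations makes the precision of the result hard to assess.

Bengio and Grandvalet (2004) proved that the variance of $K$-fold cross-validation has no universally unbiased estimator. Fuchs, Hornung, De Bin and Boulesteix (2013) showed that the average $\U$ over all learning--testing splits behaves better. It is a $U$-statistic, and for $n\ge 2g+2$ its variance has a minimum variance unbiased estimator $\hat v$. Their Theorem~4.1 states that $(\U-\Delta)/\sqrt{\hat v}$ is asymptotically standard normal for fixed $g$, which gives a test of $H^0:\Delta=0$. It covers arbitrary deterministic symmetric algorithms, subject to a non-degeneracy assumption and to assumptions on degrees, all of which the authors regard as mild. Wang and Lindsay (2014) studied the same variance estimator for general $U$-statistics. Xu, Zhu and Shao (2022) proved its ratio consistency for kernels of growing order under regularity conditions.

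Since $\hat v$ is unbiased whether or not the kernel is degenerate, one might hope that the test keeps some validity without the assumption. For comparison, if $\hat v$ were replaced by the true variance, then by Chebyshev's inequality a test of nominal level $5\%$ would always have level below $27\%$. Examples in the spirit of Bahadur and Savage (1956) do not settle the matter, because their distributions change with $n$. Recent worst-case studies over learners (arXiv:2612.41595, arXiv:2612.42377) concern $K$-fold cross-validation and its customary standard errors.

For a fixed distribution, a degenerate $U$-statistic converges after rescaling to an element of a Wiener chaos (Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983). Within a chaos of fixed order all moments are comparable, so even weak limits of such laws are centred (Schreiber, 1969; Janson, 1997). For the test to reject almost always, a chaos variable would have to be almost always positive. Chaos variables are eigenfunctions, and the corresponding sign question has been studied for the Laplacian. Donnelly and Fefferman (1988) bounded the imbalance between the signs on any fixed compact analytic manifold. Nazarov, Polterovich and Sodin (2005) found strong imbalance on small discs of the sphere, and Mart\'inez and Torres de Lizaur (2022) disproved asymptotic balance on tori of dimension above two. We know of no earlier construction of chaos variables that are positive with probability tending to one.

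Our main results are Theorem~\ref{dense}, by which a chaos variable of high order and its Wick square can have approximately any joint law, and Theorem~\ref{main}, which transfers this to $(\U,\hat v)$ under $H^0$ whenever the predictor distribution has no atoms. Corollary~\ref{level} gives, for any $\beta<1/3$ and large $g$, a pair of algorithms for which the asymptotic level is at least $1-g^{-\beta}$. These false rejections occur with $\hat v>0$, so discarding negative variance estimates does not prevent them. The examples satisfy all assumptions of Fuchs et al.\ except non-degeneracy. They are artificial and need very large $g$ and $n$. Their purpose is to show that no bound below one on the level holds for all algorithms and all $g$.

Section~\ref{prelim} expresses the limit of $(\U,\hat v)$ through Hermite polynomials. Section~\ref{chaos} contains the two constructions. In Section~\ref{testing} we turn them into learning algorithms and draw the consequences for testing. Section~\ref{example} shows that degeneracy itself occurs for ordinary classifiers.

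\section{Notation and preliminaries}\label{prelim}

\subsection{The error estimator and its variance estimator}
The observations $\bz_i=(x_i,y_i)$ are independent with law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a Euclidean space. A \emph{learning algorithm} is a measurable map $M(\bz_1,\dots,\bz_g;x)\in\{-1,1\}$ that is symmetric in its first $g$ arguments. For two algorithms put
\[
\Phi(\bz_1,\dots,\bz_g;(x,y))=1_{M(\bz_1,\dots,\bz_g;x)\ne y}-1_{M'(\bz_1,\dots,\bz_g;x)\ne y}.
\]
Let $\Phi_0$ be the symmetrization of $\Phi$ in all $g+1$ arguments, let $\Delta=\Delta(P)=\E\Phi_0$, and let $\U$ be the $U$-statistic with kernel $\Phi_0$.

For index sets $S,S'$ of size $g+1$ with $|S\cap S'|=c$, put $\kappa_c=\E[\Phi_0(S)\Phi_0(S')]$. For $n\ge2g+2$, let $\widehat{\kappa_c}$ be the average of $\Phi_0(S)\Phi_0(S')$ over these pairs, and let $\alpha_c$ be their proportion among all pairs. Thus $\widehat{\Delta^2}:=\widehat{\kappa_0}$ is the $U$-statistic for $\Delta^2$. The estimator of Fuchs et al.\ (2013, Definition~3.7) is
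\begin{equation}\label{vhat}
\hat v=\sum_{c=1}^{g+1}\alpha_c\widehat{\kappa_c}-(1-\alpha_0)\widehat{\Delta^2}=\U^2-\widehat{\Delta^2}.
\end{equation}
Their test rejects if $|\U|\ge z_\alpha\sqrt{\hat v}$, where $z_\alpha$ is the standard normal $(1-\alpha/2)$-quantile.

Their Assumptions~2.5 and~3.4 have two parts. \emph{Non-degeneracy} means that $\kappa_c\ne\Delta^2$ for all $c\ge1$. The \emph{degree assumptions} say that $\Delta$ and $\kappa_c$, $0\le c\le g+1$, regarded as functions of $P$, admit no kernels with fewer than $g+1$ and $2g+2-c$ arguments, respectively.

\subsection{Hermite polynomials and Wick squares}
A \emph{form} is a real homogeneous polynomial in finitely many variables. In probabilistic statements about polynomials, the variables are independent and standard normal. The following facts are standard (Janson, 1997).

Let $W=\exp(-\frac12\sum_i\partial_i^2)$. This linear map sends $\prod_i x_i^{a_i}$ to $\prod_iH_{a_i}(x_i)$, where $H_a$ is the monic Hermite polynomial. It commutes with rotations and is multiplicative on polynomials in disjoint sets of variables. It maps the forms of degree $d$ onto the \emph{chaos of order $d$}, the eigenspace of $\mathcal L=\sum_i(\partial_i^2-x_i\partial_i)$ for the eigenvalue $-d$. The \emph{Wick square} of $Wf$ is $W(f^2)$.

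Write $\|\cdot\|_2$ for the Gaussian $L^2$-norm and put $\|f\|=\|Wf\|_2$. Monomials are orthogonal for $\|\cdot\|$, with $\|\prod x_i^{a_i}\|^2=\prod a_i!$. For forms of degrees $a$ and $a'$ we have $\|ff'\|^2\le\binom{a+a'}{a}\|f\|^2\|f'\|^2$, because symmetrizing a tensor does not increase its norm. Summing over homogeneous parts gives, in any number of variables,
\begin{equation}\label{product}
\|ff'\|\le2^{a+a'}\|f\|\,\|f'\|\qquad\text{if }\deg f\le a,\ \deg f'\le a'.
\end{equation}

Two variables $t=(t_1,t_2)$ play a special role. Put $\zeta=(t_1+\mathrm{i}t_2)/\sqrt2$ and $s=|\zeta|^2$. Then $s$ is standard exponential and $\|\zeta^a\bar\zeta^{a'}\|^2=a!\,a'!$. With $(l)_i=l(l-1)\cdots(l-i+1)$,
\begin{equation}\label{laguerre}
W(s^l)=(-1)^l\,l!\,L_l(s),\qquad L_l(s)=\sum_{i\ge0}\frac{(-s)^i}{i!^2}(l)_i,\qquad\|L_l(s)\|_2=1,
\end{equation}
and
\begin{equation}\label{hermite}
H_{2i}(\xi)=(-1)^i(2i-1)!!\sum_{l\ge0}\frac{(-2\xi^2)^l}{(2l)!}(i)_l .
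\end{equation}
We measure closeness in probability by $\varrho(R)=\E\min(1,|R|^2)$. It satisfies $\varrho(R+R')\le2\varrho(R)+2\varrho(R')$.

\subsection{The limit of $\hat v$ involves a Wick square}
Call a kernel \emph{completely degenerate} if its $P$-integral in any one argument vanishes.

\begin{theorem}[Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983]\label{RV}
Let $h$ be a symmetric, square-integrable, completely degenerate kernel with $d$ arguments. Then $n^{d/2}$ times its $U$-statistic converges in law to the multiple Wiener--It\^o integral $I_d(h)$ over $L^2(P)$. The convergence is joint for finitely many kernels.
\end{theorem}

Suppose that $h=\sum c(a_1,\dots,a_d)\,\varphi_{a_1}\otimes\dots\otimes\varphi_{a_d}$ for finitely many centred orthonormal functions $\varphi_a$. Then $I_d(h)$ is $Wf$ evaluated at the independent standard normal variables $I_1(\varphi_a)$, where
\begin{equation}\label{form}
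f(u)=\sum c(a_1,\dots,a_d)\,u_{a_1}\cdots u_{a_d}.
\end{equation}
In particular, for independent identically distributed $v_i$ with mean zero and variance one,
\begin{equation}\label{multilinear}
N^{-j/2}\sum_{i_1,\dots,i_j\le N\text{ distinct}}v_{i_1}\cdots v_{i_j}\ \Rightarrow\ H_j(\xi),
\end{equation}
jointly in $j$, where $\xi$ is standard normal.

For a bounded centred function $\varphi$, expand
\begin{equation}\label{expansion}
\Delta((1+\varphi)P)=\sum_{c=0}^{g+1}\langle\theta_c,\varphi^{\otimes c}\rangle .
\end{equation}
Here $\theta_c$ is $\binom{g+1}{c}$ times the $c$th Hoeffding projection of $\Phi_0$. These kernels are symmetric and, for $c\ge1$, completely degenerate, so \eqref{expansion} determines them by polarization.

\begin{proposition}\label{limit}
Suppose that $\Delta=0$ and that $\Phi_0$ is not almost surely zero. Let $d\ge1$ be the least index with $\theta_d\ne0$, and put $F=I_d(\theta_d)$ and $F'=I_{2d}(\theta_d\otimes\theta_d)$. For fixed $g$ and $n\to\infty$,
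\[
(n^{d/2}\U,\ n^d\hat v)\ \Rightarrow\ (F,\ F^2-F').
\]
If $\langle\theta_d,\varphi^{\otimes d}\rangle=f(\langle\varphi,\varphi_1\rangle,\dots,\langle\varphi,\varphi_N\rangle)$ for centred orthonormal $\varphi_a$, then $(F,F')$ has the law of $(Wf,W(f^2))$.
\end{proposition}

\begin{proof}
By Hoeffding's decomposition, $\U$ is the sum of the $U$-statistics of the $\theta_c$, and the $c$th of these is $O(n^{-c/2})$ in probability. The same applies to $\widehat{\Delta^2}$, whose kernels are read off from the square of \eqref{expansion}. The first non-zero one is the symmetrization of $\theta_d\otimes\theta_d$, which corresponds to the form $f^2$. Now apply Theorem~\ref{RV} and \eqref{vhat}.
\end{proof}

For $d=1$ the variable $F^2-F'$ is the constant $\E F^2$, and one recovers the central limit theorem of Fuchs et al.

\section{A chaos variable with prescribed Wick square}\label{chaos}

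\subsection{Chaos variables can be almost constant}

\begin{proposition}\label{unit}
Let $0<\beta<1/3$. For all large $k$ there is a form $q_k(t,x)$ of degree $2k$ with
\[
\varrho(Wq_k-1)\le k^{-\beta}.
\]
It depends on $t$ only through $s$, its total degree in the remaining variables $x$ is $o(k)$, and $\|q_k\|\le e^{o(k)}$.
\end{proposition}

The probabilistic mechanism is that of the unfavourable fair game of Feller (1945). An average of heavy-tailed variables can concentrate away from its mean if part of that mean comes from an event too rare to be seen. We obtain the heavy tail from an approximate eigenfunction with a pole at the origin. In the spirit of Runge's theorem, we then imitate it, away from the pole, by an exact polynomial eigenfunction in two more variables.

\begin{proof}
Put $\delta=(1/3-\beta)/3$ and
\[
\mu=4\lceil k^{2/3}\rceil,\quad r_0=k^\delta,\quad r_1=\sqrt\mu\log k,\quad I=[r_0,r_1],\quad\sigma=\frac{kr_0^2}{\mu^2}\asymp k^{-\beta-\delta}.
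\]
Throughout, $k$ is large and $C$ denotes absolute constants. The symbol $\varepsilon$ stands for $k^{-c\mu}$, where $c>0$ depends only on $\beta$ and may decrease from line to line. It therefore absorbs factors $C^\mu$ and fixed powers of $k$.

Let $x\in\R^{2\mu}$ and $r=|x|$. The density of $r$ is
\[
w(r)=\frac{r^{2\mu-1}e^{-r^2/2}}{2^{\mu-1}(\mu-1)!}.
\]
On radial functions, $\mathcal Lv=v''+(\frac{2\mu-1}{r}-r)v'=(wv')'/w$. Put $\A=\frac12\mathcal L+k$ and
\[
p=\frac{r_0w(r_0)}{2\mu}=\frac{(r_0^2/2)^\mu e^{-r_0^2/2}}{\mu!},\qquad\text{so that}\quad k^{-\mu}\le p\le\sigma .
\]
Let $e_j(r)=(r_0/r)^{2j}$ and $j_0=3\mu/4$. The inequality $\log v\le v-1$ gives $w(r)\le w(r_0)(r/r_0)^{2\mu-1-r_0^2}$ for all $r>0$. Together with $\E e^{r^2/4}=2^\mu$ and the formula for $w$, this yields
\begin{equation}\label{tails}
\Pr(r<r_0)\le2p,\qquad\int_Ie_{j_0}^2w\le2p,\qquad\Pr(r>r_1)+w(r_1)\le\varepsilon p .
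\end{equation}

\emph{Step 1: an approximate solution with a pole.}
Differentiation gives
\[
\A e_j=(k+j)e_j-2j(\mu-1-j)r_0^{-2}e_{j+1}.
\]
Let $\Gamma=\sum_{j=j_0}^{\mu-1}b_je_j$, where the $b_j>0$ have sum one and
\[
\frac{b_j}{b_{j+1}}=\frac{(k+j+1)r_0^2}{2j(\mu-1-j)}\le\frac{\sigma\mu}{\mu-1-j}\qquad(j_0\le j\le\mu-2).
\]
Then $0<\Gamma\le e_{j_0}$ on $I$. Also $b_{j_0}\le(\sigma\mu)^i/i!\le(12\sigma)^i$ with $i=\mu/4-1$. The sum for $\A\Gamma$ telescopes, so
\begin{equation}\label{defect}
\A\Gamma=(k+j_0)\,b_{j_0}e_{j_0},\qquad(k+j_0)\,b_{j_0}\le\varepsilon .
\end{equation}

\emph{Step 2: removal of the pole.}
Let $\ell$ be the least odd integer with $\ell\ge26r_1/r_0$, and put $h=2r_1/\ell$. Thus $r_0/14\le h\le r_0/13$. The function
\[
D(r)=\frac{2h}{r}\,\sin\Bigl(\ell\arcsin\frac{r}{4r_1}\Bigr)
\]
is an even polynomial of degree $\ell-1$ with $D(0)=1$. Let $\Omega$ be the set of complex numbers within distance $h$ of $I$. Since $|\arcsin'|\le2$ on the disc of radius $1/2$, the argument of the sine has imaginary part at most $1$ in modulus on $\Omega$. Hence $|D|\le4h/(r_0-h)\le1/3$ there.

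We amplify this bound by the usual binomial tail. With $K=\lceil\mu\log^2k\rceil$ put
\[
\Xi=\sum_{j=\mu}^K\binom Kj(1-D)^jD^{K-j},\qquad u=\Gamma\,\Xi .
\]
By the binomial theorem,
\begin{equation}\label{cutoff}
|1-\Xi|\le(4K)^\mu3^{-K}\le\varepsilon\quad\text{on }\Omega .
\end{equation}
As $r^{2\mu}$ divides $\Xi$, the function $u$ is an even polynomial. Its degree is at most $K\ell=O(k^{1-\delta}\log^3k)$. The absolute values of the coefficients of the $\ell$th Chebyshev polynomial, and hence those of $D$, sum to at most $3^\ell$. For $u$ the corresponding sum is thus at most $r_0^{2\mu}C^{K\ell}$. Since $\E r^{2j}\le(2\mu+2j)^j$, we get $\|u\|_2\le e^{o(k)}$.

\emph{Step 3: extension to an exact eigenfunction.}
Put $u_0=u$ and $u_{i+1}=(\A-i)u_i$, and let
\[
Z(s,r)=\sum_{i=0}^k\frac{(-s)^i}{i!^2}\,u_i(r).
\]
Write $u=\sum_ja_jW(|x|^{2j})$, where $2j\le K\ell$. The operator $\A$ multiplies the $j$th term by $k-j$. By \eqref{laguerre},
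\begin{equation}\label{Zchaos}
Z=\sum_ja_jW(|x|^{2j})L_{k-j}(s)=W\Bigl(\sum_ja_j|x|^{2j}\frac{(-s)^{k-j}}{(k-j)!}\Bigr).
\end{equation}
So $Z$ lies in the chaos of order $2k$, and $\|Z\|_2=\|u\|_2$.

Fix $r\in I$. On the complex disc of radius $h$ about $r$, each $e_j$ with $j_0\le j<\mu$ is bounded by $2^\mu e_{j_0}(r)$. By \eqref{defect} and \eqref{cutoff}, both $\A\Gamma$ and $u-\Gamma$ are bounded there by $\varepsilon e_{j_0}(r)$. The first-order coefficient of $\A$ is at most $C\mu/r_0$ in modulus on $\Omega$. By Cauchy's estimates, applying $\A-l$ with $0\le l\le k$ and shrinking the radius by $h'$ multiplies the supremum of a holomorphic function by at most
\[
h'^{-2}+C\mu/(r_0h')+k .
\]
Taking $h'=h/2$ shows that $u_1=\A\Gamma+\A(u-\Gamma)$ is bounded by $\varepsilon e_{j_0}(r)$ on the disc of radius $h/2$. To reach $u_i$, take $i-1$ further steps with $h'=h/(4i)$. Because $k\le\mu^2/r_0^2$, each step costs at most the factor
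\[
\Lambda_i=C(i+\mu)^2/r_0^2\ge k .
\]
A radius of at least $h/4\ge1$ remains. Therefore, uniformly in $r\in I$ and $1\le i\le k$,
\begin{equation}\label{ui}
|u-\Gamma|+|u'-\Gamma'|\le\varepsilon e_{j_0},\qquad|u_i|+|u_i'|\le\varepsilon\Lambda_i^i\,e_{j_0}.
\end{equation}
For $0\le s\le\log k$, the bound $i!\ge(i/e)^i$ gives
\begin{equation}\label{series}
\sum_{i\ge1}\frac{s^i}{i!^2}\,i\Lambda_i^i\le\sum_{i\ge1}i\Bigl(\frac{Cs}{r_0^2}\Bigr)^i\Bigl(1+\frac\mu i\Bigr)^{2i}\le e^{2\mu}.
\end{equation}
For these $s$ we conclude that $|Z|\le2e_{j_0}$ on $I$, and by \eqref{tails},
\begin{equation}\label{second}
\int_IZ(s,r)^2w(r)\,dr\le8p .
\end{equation}

\emph{Step 4: the truncated mean.}
Let $m_i=\int_Iu_iw$. From $w\mathcal Lv=(wv')'$ we obtain
\[
m_{i+1}=(k-i)m_i+\chi_i,\qquad\chi_i=\tfrac12\bigl[wu_i'\bigr]_{r_0}^{r_1}.
\]
By \eqref{tails} and \eqref{ui}, $|\chi_i|\le\varepsilon p\Lambda_i^i$ for $1\le i\le k$, whereas
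\[
\chi_0=\frac{2\mu p}{r_0^2}\sum_jjb_j+O(\varepsilon p)\ge\frac{\mu^2p}{r_0^2}.
\]
Put $B=\chi_0/k\ge p/\sigma$ and $\bar m=m_0+B$. Then $m_1=k\bar m$, and for $1\le i\le k$ the recursion gives
\[
|m_i-(k)_i\,\bar m|\le\sum_{l=1}^{i-1}k^{i-1-l}|\chi_l|\le\varepsilon p\,i\Lambda_i^i .
\]
With \eqref{laguerre} and \eqref{series} it follows that, uniformly in $0\le s\le\log k$,
\begin{equation}\label{mean}
\int_IZ(s,r)w(r)\,dr=\bar m\,L_k(s)-B+O(\varepsilon p).
\end{equation}

\emph{Step 5: averaging.}
Let $J=\lceil\sigma/p\rceil$, so that $\sigma\le Jp\le2\sigma$. Take independent copies $x^{(1)},\dots,x^{(J)}$ of $x$, keep a single $t$, and put
\[
G=\frac1B\Bigl(\bar m\,L_k(s)-\frac1J\sum_{l=1}^JZ(s,|x^{(l)}|)\Bigr).
\]
By \eqref{Zchaos}, $G=Wq_k$ for a form $q_k$ of degree $2k$ with the stated dependence on $t$ and $x$. Its norm is at most $1+2\|u\|_2/B\le e^{o(k)}$.

Let $G^*$ arise from $G$ by deleting the summands with $|x^{(l)}|\notin I$. By \eqref{tails}, $\Pr(G\ne G^*)\le3Jp\le6\sigma$. Given any $s\le\log k$, the mean of $G^*$ is $1+O(\varepsilon)$ by \eqref{mean}. By \eqref{second}, its variance is at most $8p/(JB^2)\le8\sigma$. Finally, $\Pr(s>\log k)=1/k$. Altogether $\varrho(G-1)\le15\sigma\le k^{-\beta}$.
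\end{proof}

\subsection{Construction of an approximate square root}
The next proposition shows that, for forms of the kind just constructed, the Wick square can be changed at will with almost no effect on the variable itself.

\begin{proposition}\label{root}
Fix $C_0\ge1$, and let $k$ be sufficiently large in terms of $C_0$. Let $p_1(t,x)$ and $p_2(t,x)$ be forms of degrees $2k$ and $4k$. Suppose that both depend on $t$ only through $s$, have total degree at most $k/20$ in $x$, and have norm at most $C_0^k$. Then there is a non-zero form $f$ of degree $2k$, in $t$, $x$ and further variables, such that
\[
\varrho(Wf-Wp_1)+\varrho(W(f^2)-Wp_2)\le1/k .
\]
\end{proposition}

The idea is to make both differences vanish to an order proportional to $k$ in three of the variables. This gains a factor $k^{-ck}$, which outweighs every exponential loss.

\begin{proof}
Here $C$ denotes constants depending only on $C_0$. We use an auxiliary standard normal variable $\xi$, which will be replaced by a quadratic form at the end. Put
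\[
b=\lfloor k/4\rfloor,\quad a_0=\lceil19k/10\rceil,\quad\zeta_*=\zeta/\sqrt k,\quad s_*=s/k,\quad\xi_*=\xi/\sqrt k .
\]
Call a polynomial $R(t,\xi,x)$ \emph{flat} if every monomial of $WR$ has degree at least $b$ in $(t_1,t_2,\xi)$. Flat polynomials form a vector space that is closed under multiplication by polynomials in $x$.

\emph{Step 1: two kinds of flat polynomials.}
Suppose that the rotation $\zeta\mapsto e^{\mathrm{i}\vartheta}\zeta$ multiplies $R$ by $e^{\mathrm{i}j\vartheta}$; we say that $R$ has frequency $j$. Then $WR$ has frequency $j$ too, so it contains only monomials $\zeta^a\bar\zeta^{a'}$ with $a-a'=j$. Hence $R$ is flat if $|j|\ge b$.

For the second kind, let
\[
\Pi(v)=\sum_{i=0}^b\binom bi\frac{(a_0)_{2i}}{(2i-1)!!\,k^i}\,v^{2i}.
\]
We claim that $s^a\Pi(\xi_*/s_*)$ is flat for $a_0\le a\le2k$. Note that $k^{-i}(\xi_*/s_*)^{2i}=(\xi/s)^{2i}$. By \eqref{laguerre} and \eqref{hermite}, the coefficient of $s^j\xi^{2l}$ in the image under $W$ is a multiple of
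\[
\sum_{i=0}^b(-1)^i\binom bi\,(a-2i)_{a-a_0}\,(a-2i)_j\,(i)_l .
\]
This is a $b$th difference of a polynomial in $i$ of degree $a-a_0+j+l$. Since $a-a_0\le k/10\le b/2$, it vanishes whenever $2j+2l<b$. This proves the claim.

The coefficients of $\Pi$ are non-negative, the constant one equals $1$, and each is at most $2^b(4k)^i/i!\le C^k$. Thus $\Pi-1$ is non-negative on $\R$, and it equals $|Q|^2$ there for a complex polynomial $Q$ of degree $b$. As $|Q|\le C^k$ on $[-1,1]$, expansion in Chebyshev polynomials bounds the coefficients of $Q$ by $C^k$ as well.

\emph{Step 2: the square root.}
Put $\omega=\zeta^{2b}/s^b$, which has modulus one and frequency $2b$, and define
\[
A_\pm=s_*^k\pm\frac{p_2-p_1^2}{4s_*^k},\qquad
f_0=p_1+\sqrt2\,A_+\operatorname{Re}\omega+\sqrt2\,A_-\operatorname{Re}\bigl(\omega^2Q(\xi_*/s_*)\bigr).
\]
The degree of $p_2-p_1^2$ in $x$ is at most $k/10$. So $A_\pm$ are forms of degree $2k$ in which all exponents of $s$ lie between $19k/20$ and $k$. The denominators in the formula for $f_0$ divide $s^{3b}$. Hence $f_0$ is a real polynomial, homogeneous of degree $2k$ if $\xi$ is counted twice. It is non-zero because $A_++A_-\ne0$ and its three summands have different frequencies.

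The difference $f_0-p_1$ has frequencies $\pm2b$ and $\pm4b$, so it is flat. All frequencies in $f_0^2$ are multiples of $2b$. Since $A_+^2-A_-^2=p_2-p_1^2$, the part of frequency zero is
\[
p_1^2+A_+^2+\bigl(\Pi(\xi_*/s_*)-1\bigr)A_-^2=p_2+\Pi(\xi_*/s_*)A_-^2 .
\]
The exponents of $s$ in $A_-^2$ lie between $a_0$ and $2k$. By Step~1, $f_0^2-p_2$ is flat.

\emph{Step 3: the two differences are small.}
Each monomial in $\zeta_*,\bar\zeta_*,\xi_*$ of degree at most $4k$ has norm between $C^{-k}$ and $C^k$. In a polynomial in $s$ and $x$, terms with different powers of $s$ are orthogonal. So dividing such a polynomial of degree at most $4k$ by a power of $s_*$ that divides it costs at most a factor $C^k$. Together with \eqref{product}, this gives $\|R\|\le C^k$ for $R=f_0-p_1$ and for $R=f_0^2-p_2$.

Write $WR=\sum_\gamma R_\gamma(x)v^\gamma$ with $v=(t_1,t_2,\xi)$. By flatness, only multi-indices with $b\le|\gamma|\le4k$ occur. For $a=j+2l$, the coefficient of the $j$th power in $H_a/\sqrt{a!}$ has modulus
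\[
\frac{\sqrt{a!}}{j!\,l!\,2^l}\le\frac{2^{a/2}}{\sqrt{j!}} .
\]
Expanding $WR$ in the orthonormal Hermite basis in $v$, and using $\gamma!\ge|\gamma|!/3^{|\gamma|}$, we find $\|R_\gamma\|_2\le C^k/\sqrt{b!}$. The restriction of $WR$ to the event $\max_i|v_i|\le\log k$ therefore has $L^2$-norm at most
\[
C^k(\log k)^{4k}/\sqrt{b!}\le k^{-k/9}.
\]
The complementary event has probability at most $6e^{-(\log k)^2/2}$. So $\varrho(WR)\le1/(4k)$ for both choices of $R$.

\emph{Step 4: restoring homogeneity.}
Take new variables $\xi_i',\xi_i''$ and substitute $\xi^{(N)}=N^{-1/2}\sum_{i\le N}\xi_i'\xi_i''$ for $\xi$. This turns $f_0$ into a non-zero form $f$ of degree $2k$. The multilinear part of $(\xi^{(N)})^j$ is fixed by $W$ and has the shape \eqref{multilinear}. The rest consists of $O(N^{j-1})$ monomials with coefficients $O(N^{-j/2})$, so its norm tends to zero. Hence $W((\xi^{(N)})^j)\Rightarrow H_j(\xi)$ as $N\to\infty$, jointly in $j$ and independently of $(t,x)$. Consequently $W(f-p_1)$ and $W(f^2-p_2)$ converge in law to the two variables of Step~3, and a large $N$ completes the proof.
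\end{proof}

\subsection{Density and order of approximation}

\begin{theorem}\label{dense}
For every probability measure $\nu$ on $\R^2$ there are non-zero forms $f_k$ of degree $2k$ such that the law of $(Wf_k,W(f_k^2))$ converges weakly to $\nu$ as $k\to\infty$. If $\nu$ is the point mass at $(a,a')$ and $0<\beta<1/3$, they can be chosen so that
\[
\varrho(Wf_k-a)+\varrho(W(f_k^2)-a')=O(k^{-\beta}).
\]
\end{theorem}

By Theorem~\ref{RV}, each $Wf_k$ is the limit of a rescaled degenerate $U$-statistic. The first coordinate alone thus shows that such limits are weakly dense among all laws on $\R$.

\begin{proof}
For the point mass, apply Proposition~\ref{root} to $p_1=aq_k$ and $p_2=a'q_{2k}$.

Next let $x_0$ be a new variable, and let $A=\sum_ja_jH_{2j}$ and $A'=\sum_ja_j'H_{2j}$ be fixed even polynomials. For large $k$ the forms
\[
p_1=\sum_ja_jx_0^{2j}q_{k-j},\qquad p_2=\sum_ja_j'x_0^{2j}q_{2k-j}
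\]
satisfy the hypotheses of Proposition~\ref{root} with $C_0=2$. By Proposition~\ref{unit}, $(Wp_1,Wp_2)\to(A(x_0),A'(x_0))$ in probability. So the theorem holds for the law of this pair.

Every $\nu$ is the law of a measurable function of $|x_0|$. By truncation and the completeness of the Hermite polynomials, such a function is a limit in probability of pairs of even polynomials. A diagonal choice finishes the proof.
\end{proof}

\begin{remark}
Replace each variable of $q_k$ by a normalized sum of $N$ new ones and keep the multilinear part. The result is a harmonic form, and by \eqref{multilinear} its law tends to that of $Wq_k$. Its sign is constant along rays. So, for large $k$ and in sufficiently high dimension, some spherical harmonic of degree $2k$ is positive on a fraction at least $1-2k^{-\beta}$ of the sphere. In particular, the Donnelly--Fefferman bound on the imbalance of signs cannot be made independent of the dimension, even for round spheres.
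\end{remark}

\section{Testing}\label{testing}

\subsection{Limit theorem}
We first show that every form of degree between $2$ and $g$ arises from a pair of classifiers.

\begin{proposition}\label{realize}
Suppose that the predictor marginal of $P$ has no atoms. Let $M_0$ be a learning algorithm, let $0<\eta<1$, and let $f$ be a non-zero form of degree $d$ with $2\le d\le g$. Then there are learning algorithms $M,M'$ and a constant $\lambda>0$ such that:
\begin{enumerate}
\item[(i)] $\Delta(P)=0$, and the degree assumptions hold;
\item[(ii)] with $P^{\otimes(g+1)}$-probability at least $1-\eta$, both algorithms predict the same label as $M_0$;
\item[(iii)] $(n^{d/2}\U/\lambda,\ n^d\hat v/\lambda^2)\Rightarrow(Wf,\ (Wf)^2-W(f^2))$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $f$ as in \eqref{form}, with $N$ variables and symmetric coefficients. Divide $\mathcal X$ into $N+1$ cells of positive probability. The functions $y\psi(x)$ with $\psi$ constant on cells form a space of dimension $N+1$. It contains $N$ centred orthonormal functions $\varphi_a(x,y)=y\psi_a(x)$.

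For each cell and each label, restrict $P$ to them and project to $\mathcal X$. This gives finitely many atomless measures. By Lyapunov's convexity theorem, any measurable set can be halved for all of them at once. Repeated halving defines the binary digits of a function $\upsilon:\mathcal X\to[0,1]$ that is uniformly distributed and independent of the pair consisting of the cell and the label.

Let $\tau$ be the fractional part of $\upsilon(x)+\sum_{i\le g}\upsilon(x_i)$, and put
\[
\pi=\frac{\lambda}{\binom{g}{d-1}}\sum_{i_1<\dots<i_{d-1}\le g}\ \sum_{a_1,\dots,a_d}c(a_1,\dots,a_d)\,\psi_{a_d}(x)\prod_{j<d}\varphi_{a_j}(\bz_{i_j}),
\]
with $\lambda$ so small that $|\pi|\le\eta$. If $\tau<|\pi|$, let $M$ predict $-\operatorname{sgn}\pi$ and let $M'$ predict $\operatorname{sgn}\pi$. Otherwise both follow $M_0$. These algorithms are deterministic and symmetric, and (ii) holds.

We have $\Phi=y\operatorname{sgn}(\pi)1_{\tau<|\pi|}$. If all observations but one are fixed, $\tau$ is still uniform and independent of the cell and label of the remaining one. So $R=\Phi-y\pi$ is completely degenerate, and
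\[
\Delta((1+\varphi)P)=\lambda f(\langle\varphi,\varphi_1\rangle,\dots,\langle\varphi,\varphi_N\rangle)+\langle R,\varphi^{\otimes(g+1)}\rangle .
\]
Thus $\Delta(P)=0$. Since $d<g+1$, Proposition~\ref{limit} gives (iii). The formula also provides a probability measure $P'=(1+\varphi)P$ with $\Delta(P')\ne0$.

For the degree assumptions, fix a point $\bz_*=(x_*,1)$ and let both algorithms follow $M_0$ whenever one of the $g+1$ predictors equals $x_*$. This changes them only on a null set for $P$ and $P'$. Along the mixtures $\vartheta P'+(1-\vartheta)\delta_{\bz_*}$ we now have
\[
\Delta=\vartheta^{g+1}\Delta(P'),\qquad\kappa_c=\vartheta^{2g+2-c}\kappa_c(P').
\]
Here $\kappa_c(P')\ge\Delta(P')^2>0$ by Jensen's inequality. Kernels with fewer arguments would give polynomials of lower degree in $\vartheta$.
\end{proof}

\begin{theorem}\label{main}
Let $\nu$ be a probability measure on $\R^2$. There are probability measures $\nu_g$, converging weakly to $\nu$ as $g\to\infty$, with the following property for all large $g$. For every $P$ with an atomless predictor marginal, every $M_0$ and every $0<\eta<1$, there are algorithms $M,M'$ satisfying (i) and (ii), and a constant $\lambda>0$, such that
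\[
(n^k\U/\lambda,\ n^{2k}\hat v/\lambda^2)\ \Rightarrow\ \nu_g\qquad(n\to\infty),
\]
where $k=\lfloor g/2\rfloor$. If $\nu$ is a point mass and $0<\beta<1/3$, one can arrange that every fixed neighbourhood of the point has $\nu_g$-measure $1-O(g^{-\beta})$.
\end{theorem}

The normalization cancels in $\U/\sqrt{\hat v}$. Taking $\nu=\nu'\otimes\delta_1$ therefore makes the studentized statistic approach any prescribed law $\nu'$ under $H^0$, as first $n$ and then $g$ tends to infinity.

\begin{proof}
The map $(a,v)\mapsto(a,a^2-v)$ is continuous and is its own inverse. Apply Theorem~\ref{dense} to the image of $\nu$ under this map. Let $\nu_g$ be the law of $(Wf_k,(Wf_k)^2-W(f_k^2))$, and apply Proposition~\ref{realize} with $d=2k$. The last statement follows from the bound on $\varrho$ and Markov's inequality.
\end{proof}

\subsection{Asymptotic level and coverage}

\begin{corollary}\label{level}
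Let $0<\alpha<1$ and $0<\beta<1/3$. There is $g_0=g_0(\alpha,\beta)$ such that, for all $g\ge g_0$ and all $P$, $M_0$, $\eta$ as in Theorem~\ref{main}, some pair of algorithms satisfies (i), (ii) and
\[
\liminf_{n\to\infty}\Pr\bigl(\hat v>0\text{ and }|\U|>z_\alpha\sqrt{\hat v}\,\bigr)\ge1-g^{-\beta}.
\]
Another pair satisfies (i), (ii) and $\liminf_{n\to\infty}\Pr(\hat v<0)\ge1-g^{-\beta}$.
\end{corollary}

\begin{proof}
The open set $\{(a,v):v>0,\ a^2>z_\alpha^2v\}$ contains $(1,1/(2z_\alpha^2))$, and the open set $\{v<0\}$ contains $(0,-1)$. Both sets are invariant under the normalization. Apply Theorem~\ref{main} to these point masses with an exponent between $\beta$ and $1/3$, and use the portmanteau theorem.
\end{proof}

For the first pair, the confidence interval $\U\pm z_\alpha\sqrt{\hat v}$ has asymptotic coverage at most $g^{-\beta}$, however it is defined when $\hat v\le0$. Since $\alpha$ is arbitrary, no larger critical value repairs the test for all $g$.

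A standard hypercontractivity argument shows that $g$ has to grow for the level to approach one.

\begin{proposition}\label{upper}
Suppose that $z_\alpha\ge1$, that $\Delta=0$, and that $\Phi_0$ is not almost surely zero. Then
\[
\limsup_{n\to\infty}\Pr(\U^2\ge z_\alpha^2\hat v)\le1-\tfrac14\,81^{-(g+1)}.
\]
\end{proposition}

\begin{proof}
By \eqref{vhat}, the event implies $\widehat{\Delta^2}\ge0$. By Proposition~\ref{limit}, the upper limit is at most $\Pr(F'\ge0)$, where $F'\ne0$ lies in the chaos of order $2d\le2g+2$. Hypercontractivity gives $\E F'^4\le81^d(\E F'^2)^2$ (Janson, 1997, Chapter~5). By H\"older's inequality, $(\E|F'|)^2\ge81^{-d}\,\E F'^2$. Since $F'$ is centred, the Cauchy--Schwarz inequality gives $\frac14(\E|F'|)^2\le\E F'^2\,\Pr(F'<0)$.
\end{proof}

Corollary~\ref{level} and Proposition~\ref{upper} do not match, and we claim optimality for neither rate. Both concern the complete $U$-statistic studentized by $\hat v$. Other procedures may behave differently; Miglioli and Awan (2025), for instance, give studentized normal approximations for certain degenerate incomplete $U$-statistics.

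\section{The calculations in a pure noise example}\label{example}

Degeneracy needs no special construction. Suppose that the labels are fair coin tosses independent of the predictors. Suppose also that both algorithms treat the classes alike, so that reversing all learning labels reverses the prediction. The kernel is $\Phi=y(M'-M)/2$. Given one learning observation, it has mean zero because of the independent factor $y$. Given the test observation, it has mean zero by the reversal symmetry. Hence $\kappa_1=\Delta^2=0$, and non-degeneracy fails for every such pair.

For instance, let $g$ be odd, let $M$ predict the majority label of the learning set, and let $M'=-M$. Then $H^0$ says that $M$ has error rate $1/2$. If the labels have mean $u$, then $\Delta=-c_gu^2+O(u^4)$ with $c_g>0$. Proposition~\ref{limit} applies with $f(u)=-c_gu^2$. Since $H_2(\xi)^2-H_4(\xi)=4\xi^2-2$,
\[
(n\U/c_g,\ n^2\hat v/c_g^2)\ \Rightarrow\ (1-\xi^2,\ 4\xi^2-2).
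\]
The variance estimate is negative with limiting probability $\Pr(\xi^2<1/2)\approx0.52$. At $\alpha=0.05$, a rejection with $\hat v>0$ corresponds, after rounding, to $0.5<\xi^2<0.5153$ or $\xi^2>16.85$, which has probability about $0.007$. In this example, declining to reject when $\hat v\le0$ makes the test conservative. Corollary~\ref{level} shows that this precaution does not suffice in general.

\end{document}
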